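# A Sharp Energy Error Bound on the Bias of Unadjusted Microcanonical Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers that skip the Metropolis test can be tuned by fixing the energy error variance per dimension (EEVPD). Robnik, Cohn-Gordon and Seljak supported this rule with a bias bound for Hamiltonian and underdamped Langevin Monte Carlo on Gaussian targets. For their most efficient sampler, microcanonical Langevin Monte Carlo (MCLMC), the evidence was numerical. We prove the bound for MCLMC on high-dimensional Gaussians, for rescaled step sizes up to a dimension-independent constant. With velocity Verlet, the covariance bias is at most $(\mathrm{EEVPD}/c_*)^{1/3}$, where $c_*=64\sqrt6/27\approx5.81$. This constant is optimal, it improves on the Hamiltonian constant 4, and the worst target is anisotropic. We also find the optimal constant for a family of two-stage integrators. It vanishes on an explicit interval that contains the minimal norm integrator. Finally, we determine the exact worst-case bias of the Hamiltonian and Langevin samplers in every dimension and at every EEVPD. This removes the thresholds in the original theorem and corrects its statement.

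## 1 Introduction

Gradient-based Markov chains estimate expectations under a density $p\propto e^{-\mathcal L}$ on $\mathbb R^d$ by integrating a differential equation with step size $\epsilon$. Without a Metropolis test, the chain has a stationary distribution $\tilde p\ne p$. The user must then choose $\epsilon$ so that this bias, which cannot be observed directly, is acceptable.

**Bias and energy error.** Robnik, Cohn-Gordon and Seljak (2026), henceforth RCS, proposed to infer the bias from the energy error of the integrator. Their Theorem 4.2 concerns Hamiltonian Monte Carlo (HMC) and underdamped Langevin Monte Carlo (LMC) on Gaussians. For small errors it reads $4b_{cov}^3\lesssim\mathrm{EEVPD}$, where $b_{cov}$ is the relative error of the covariance matrix.

Their proof relies on the linearity of these chains, which makes the eigendirections independent and $\tilde p$ an explicit Gaussian. Their best experimental results, however, come from MCLMC, whose velocity has fixed length. This constraint makes the chain nonlinear and couples all directions, even for a Gaussian target. RCS observed that MCLMC usually has less bias at a given EEVPD, and raised their tuning target accordingly.

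**Illustrative example.** Take a Gaussian in which a fraction $f$ of the directions have unit variance and the others are very wide. At a small step size $h$, HMC inflates the narrow variances by $h^2/4$ and leaves the wide ones alone. We will show that, in matching units, MCLMC has relative errors

$$h^2\Big(\frac14-\frac f6\Big)\ \text{ in the narrow directions},\qquad -\frac{h^2f}{6}\ \text{ in the wide directions}.$$

The energy error detects only the first of these. The ratio $\mathrm{EEVPD}/b_{cov}^3$ equals 12 for an isotropic target and falls to 5.81 at $f=9/14$. Calibrating on the standard Gaussian would therefore be too optimistic.

**Our contributions.** In Section 4.1 we identify the stationary distribution of MCLMC up to a dimension-independent Wasserstein error and compute its EEVPD. From this we obtain the sharp bias bound. In Section 4.2 we determine for which two-stage integrators such a bound exists. In Section 4.3 we solve the worst-case problem for HMC and LMC exactly. Section 5 draws the consequences for tuning.

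## 2 Related Work

The dynamics underlying MCLMC was used for sampling by Ver Steeg and Galstyan (2021). Robnik et al. (2023) added partial velocity refreshment, and Robnik and Seljak (2023) studied stationarity and ergodicity in continuous time. These works do not bound the bias of the discretized chain.

Much more is known for HMC and LMC. Gouraud et al. (2025) give the stationary distribution for Gaussian targets, and Blanes et al. (2014) analyze multi-stage integrators in that setting. Bias bounds for non-Gaussian targets include those of Camrud et al. (2023), Bou-Rabee et al. (2026) and Chen et al. (2026). They are stated in terms of regularity constants of the target and do not cover a constrained velocity.

Bou-Rabee and Owhadi (2010) connected the stationary bias to the energy error. Sivak et al. (2013) interpreted the energy error as work done on the system, and the entropy balance in our proof follows that viewpoint. We also borrow an entropy contraction from the analysis of the proximal sampler (Chen et al., 2022), and the use of a position–velocity cross term from hypocoercivity (Villani, 2009).

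The closest result to ours is Theorem 4.2 of RCS. We know of no earlier proof of a relation between EEVPD and bias for MCLMC.

## 3 Measuring Asymptotic Bias

**Origin of bias.** MCLMC evolves a position $x$ and a unit vector $u$ by

$$\dot x=u,\qquad \dot u=-\frac{(I-uu^\top)\nabla\mathcal L(x)}{d-1}.$$

The position update $\Phi^T_t$ solves the first equation at fixed $u$, and the velocity update $\Phi^V_t$ solves the second at fixed $x$. We consider the integrators

$$\Phi_\epsilon=\Phi^V_{\theta\epsilon}\circ\Phi^T_{\epsilon/2}\circ\Phi^V_{(1-2\theta)\epsilon}\circ\Phi^T_{\epsilon/2}\circ\Phi^V_{\theta\epsilon},\qquad 0\le\theta\le\tfrac12.$$

Velocity Verlet is $\theta=1/2$ and position Verlet is $\theta=0$. The minimal norm integrator (McLachlan, 1995; Omelyan et al., 2003) has $\theta\approx0.19318$. As in Robnik et al. (2023), each step is followed by the refreshment

$$u^+=\frac{\omega}{|\omega|},\qquad \omega=\rho u+\sqrt{(1-\rho^2)/d}\;n,\qquad \rho=e^{-\epsilon/L},\quad n\sim\mathcal N(0,I).$$

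Let $U$ be the uniform distribution on the sphere. The exact dynamics and the refreshment preserve $p\otimes U$, but $\Phi_\epsilon$ does not. We write $\tilde p$ for the stationary distribution of the position.

**Covariance matrix error.** If $p$ and $\tilde p$ have covariances $\Sigma$ and $\tilde\Sigma$, we follow RCS and set

$$b_{cov}^2=\tfrac1d\operatorname{Tr}\{(I-\Sigma^{-1}\tilde\Sigma)^2\}.$$

**Wasserstein distance.** We write $\mathcal W_2$ for the quadratic Wasserstein distance and $\mathcal W_\Sigma$ for the same distance in the norm $|\Sigma^{-1/2}x|$. If $\sigma_i^2$ are the eigenvalues of $\Sigma$, then $\sigma_{\min}\mathcal W_\Sigma\le\mathcal W_2\le\sigma_{\max}\mathcal W_\Sigma$.

**Energy error variance per dimension.** A position update changes the energy by the increment of $\mathcal L$. A velocity update changes it by $-\int u\cdot\nabla\mathcal L\,dt$. Let $\Delta_H$ be the sum of these changes over one step, and let

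$$\mathrm{EEVPD}=\operatorname{Var}[\Delta_H]/d.$$

RCS define this variance with $x\sim\tilde p$ and an independent velocity, and estimate it along the chain. For MCLMC the two distributions need not coincide. Our results hold for both.

## 4 Analytic Results for Gaussian Distributions

Let $p=\mathcal N(0,\Sigma)$, written in the eigenbasis of $\Sigma$. We denote averages over the eigendirections by $\langle v\rangle=d^{-1}\sum_iv_i$.

### 4.1 MCLMC

Suppose that the condition number of $\Sigma$ is at most $\kappa$. Each component of a unit velocity has size about $d^{-1/2}$, so the natural variables are

$$\lambda_i=\frac{\sigma_{\min}^2}{\sigma_i^2}\in[1/\kappa,1],\qquad h=\frac{\epsilon}{\sigma_{\min}\sqrt{d-1}},\qquad \ell=\frac{L}{\sigma_{\min}\sqrt{d-1}}.$$

Define

$$q_i=A\lambda_i-B\langle\lambda\rangle,\qquad A=-\theta^2+\frac{3\theta}2-\frac14,\qquad B=\frac{6\theta-1}{12}.$$

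For velocity Verlet, $A=1/4$ and $B=1/6$.

**Lemma 4.1.** *For every $\kappa\ge1$ and $\ell>0$ there is a constant $C$ with the following property. If $d^{-1/4}\le h\le1/C$, then MCLMC has a unique stationary distribution, and there are numbers $r_i$ such that*

$$|r_i-1-h^2q_i|\le Ch^3,\qquad \mathcal W_2\big(\tilde p,\ \mathcal N(0,\operatorname{diag}(r_i\sigma_i^2))\big)\le C\sigma_{\min}.$$

*Moreover,*

$$\big|\mathrm{EEVPD}-h^6\langle\lambda q^2\rangle\big|\le Ch^7.$$

The Wasserstein error here is not divided by $\sqrt d$. For velocity Verlet, the $r_i$ solve

$$r_i=\frac{2\delta}{\sinh2\delta}\Big(1-\frac{h^2\lambda_i}{4}\,\frac{\tanh\delta}{\delta}\Big)^{-1},\qquad 4\delta^2=h^2\langle\lambda r\rangle.\tag{1}$$

This is the counterpart of the HMC formula $r_i=(1-\epsilon^2/4\sigma_i^2)^{-1}$. Our main result follows from the lemma.

**Theorem 4.2.** *Let $c_*=64\sqrt6/27$. For every $\kappa\ge1$ and $\ell>0$ there is a constant $C$ such that MCLMC with velocity Verlet satisfies*

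$$b_{cov}^2\le\Big(\frac{\mathrm{EEVPD}}{c_*}\Big)^{2/3},\qquad \frac{\mathcal W_\Sigma(p,\tilde p)^2}{d}\le\frac14\Big(\frac{\mathrm{EEVPD}}{c_*}\Big)^{2/3}\tag{2}$$

*for every Gaussian target of condition number at most $\kappa$, as long as $Cd^{-1/4}\le h\le1/C$.*

*Both bounds are sharp: if $c_*$ is replaced by a larger number, there is a $\kappa$ for which both fail, whatever $\ell$ and $C$ are.*

The constant is approached by targets in which $9/14$ of the directions have equal width and the rest are much wider.

The lower limit $h\sim d^{-1/4}$ is the step size scale of Metropolis adjusted methods (Beskos et al., 2013; RCS, Figure 2). The theorem thus covers the range from that scale up to a dimension-independent step size.

The covariance bound stated by RCS for HMC is $\varphi^{-1}(\mathrm{EEVPD})$, with $\varphi(x)=4x^{3/2}/(1+x^{1/2})^2$. Since $\varphi(x)\le4x^{3/2}$, Theorem 4.2 gives $b_{cov}^2\le0.79\,\varphi^{-1}(\mathrm{EEVPD})$.

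### 4.2 Other integrators

Define

$$c_\theta=\inf_{m>1}\frac{(Am-B)^2}{(A^2m-2AB+B^2)^{3/2}},$$

so that $c_{1/2}=c_*$.

**Theorem 4.3.** *Consider MCLMC with parameter $\theta$, and the bounds (2) with $c_*$ replaced by $c>0$.*

1. *If $c<c_\theta$, both bounds hold for $Cd^{-1/4}\le h\le1/C$, where $C=C(\kappa,\ell,\theta,c)$.*
2. *If $c>c_\theta$, there is a $\kappa$ for which both fail, whatever $\ell$ and $C$ are.*
3. *We have $c_\theta=0$ if and only if*
$$0.19098\approx\frac{3-\sqrt5}{4}<\theta\le\frac{3-\sqrt3}{6}\approx0.21132.$$

The minimal norm integrator lies in this interval. For it, the ratio $b_{cov}^3/\mathrm{EEVPD}$ is unbounded over Gaussian targets, even at arbitrarily small $h$.

### 4.3 HMC and LMC

Now consider HMC or LMC with stable velocity Verlet, so that $\epsilon<2\sigma_{\min}$. Set $s_i=(1-\epsilon^2/4\sigma_i^2)^{-1/2}$. By Equation (10) and Lemma 4.1 of RCS, $\tilde p=\mathcal N(0,\operatorname{diag}(s_i^2\sigma_i^2))$ and

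$$\mathrm{EEVPD}=\langle\mathsf e(s)\rangle,\qquad b_{cov}^2=\langle\mathsf b(s)\rangle,\qquad \mathcal W_2(p,\tilde p)^2/d=\epsilon^2\langle\mathsf w(s)\rangle,\tag{3}$$

where

$$\mathsf e(s)=\frac{4(s^2-1)^3}{s^4},\qquad \mathsf b(s)=(s^2-1)^2,\qquad \mathsf w(s)=\frac{s^2(s-1)}{4(s+1)}.$$

In their notation, $\varphi^{-1}=\mathsf b\circ\mathsf e^{-1}$ and $\varphi_W^{-1}=\mathsf w\circ\mathsf e^{-1}$. For a function $f$, let

$$\mathcal M_d[f](e)=\frac1d\max_{0\le t\le e}\big\{(d-1)f(t)+f\big(de-(d-1)t\big)\big\}.$$

**Theorem 4.4.** *For every $d$ and every value of EEVPD,*

$$b_{cov}^2\le\mathcal M_d[\varphi^{-1}](\mathrm{EEVPD}),\qquad \mathcal W_2(p,\tilde p)^2/d\le\epsilon^2\mathcal M_d[\varphi_W^{-1}](\mathrm{EEVPD}).$$

*Each bound is attained by a target with at least $d-1$ equal eigenvalues.*

RCS state these bounds with $f$ in place of $\mathcal M_d[f]$, for EEVPD below $0.397$ and $6.75$ respectively. Their use of Jensen's inequality is valid when every $\mathsf e(s_i)$ is below the threshold. A condition on the average is not enough.

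For example, take $d=100$ and $\epsilon^2/\sigma_1^2=3.6$, and let the other variances tend to infinity. Then $\mathrm{EEVPD}\to0.2916$ and $b_{cov}^2\to0.81$, whereas $\varphi^{-1}(0.2916)=(9/16)^2<0.32$. Similarly, $\mathsf w(s)/\mathsf e(s)\to1/16$ as $s\to\infty$, while $\varphi_W^{-1}(6.75)=1/3$. The original Wasserstein bound therefore fails at $\mathrm{EEVPD}=6$ for large $d$.

Appendix A contains the proofs.

## 5 Consequences for Tuning

**Target EEVPD.** For a bias tolerance of 4.5%, Theorem 4.2 suggests $\mathrm{EEVPD}=c_*(0.045)^3\approx5.3\times10^{-4}$ for MCLMC with velocity Verlet. This is close to the value $5\times10^{-4}$ that RCS chose empirically.

**Choice of integrator.** With the minimal norm integrator, the leading bias in the narrowest directions cancels when $\langle\lambda\rangle=A/B\approx0.185$. If all other directions have $\lambda_i=1/\kappa$, the leading-order value of $\mathrm{EEVPD}/b_{cov}^3$ is about $450/\kappa$ for large $\kappa$. The integrator is still accurate, since $A$ and $B$ are small, but its EEVPD target has to depend on the condition number.

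**Nearly unstable directions.** For HMC and LMC, $\varphi(x)\le4\sqrt x$ gives $\mathcal M_d[\varphi^{-1}](e)\ge de^2/16$. At $\mathrm{EEVPD}=3\times10^{-4}$, a single direction near the stability limit can therefore break the original covariance bound once $d\ge4\times10^5$.

## 6 Limitations

All results concern Gaussian targets and stationary chains. The constants $C$ in the MCLMC results depend on $\kappa$ and $\ell$, and we have not made them explicit. The theorems therefore identify the optimal tuning constant but do not certify a particular numerical step size. They say nothing about MCLMC in low dimension. Theorem 4.4 has no restriction on the dimension, the condition number or the stable step size.

## 7 Conclusions

On high-dimensional Gaussians, the energy error controls the bias of MCLMC with velocity Verlet, with a better constant than for HMC. The velocity constraint shifts all variances by a common relative amount. This shift reduces the bias for velocity Verlet, but for some integrators it hides the bias from the energy error. Whether the constant $c_*$ remains valid at large step sizes is open.

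## A Proofs

### A.1 Lemma 4.1: stationary distribution and EEVPD

We first construct second moments that the integrator preserves exactly. Around them, the energy error is the increment of a function of position, plus a term quadratic in the fluctuations. An entropy balance then forces the fluctuations to have size $d^{-1/2}$, and both claims follow.

**Notation.** Constants $C$ and $O(\cdot)$ depend only on $\kappa$ and $\ell$, and $C$ may change between occurrences. We take $h$ small, so that $d\ge h^{-4}$ is large. Set $\sigma_{\min}=1$ and

$$N=d-1,\qquad \xi=x/\sqrt N,\qquad \Lambda=\operatorname{diag}(\lambda_i),\qquad g=\Lambda\xi,\qquad \zeta=g\cdot u.$$

Time is rescaled so that a step $\Phi$ has length $h$. A prime marks a value after this step and before refreshment.

The position update is $\xi\mapsto\xi+tu$, and during it $\dot\zeta=u^\top\Lambda u$. During a velocity update, $\dot u=-g+\zeta u$ and $\dot\zeta=\zeta^2-|g|^2$. The velocity update is therefore

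$$u\mapsto\alpha u-\beta g,\qquad \alpha=\exp\int_0^t\zeta,\qquad \beta=\int_0^t\exp\Big(\int_s^t\zeta\Big)ds,\tag{4}$$

and it changes the energy by $-N\log\alpha$.

For the refreshment, $|u^+-\omega|=|1-|\omega||\le||\omega|^2-1|$, and

$$|\omega|^2-1=2\rho\sqrt{(1-\rho^2)/d}\;u\cdot n+(1-\rho^2)(|n|^2/d-1).\tag{5}$$

By symmetry, $\mathbb E[u^+\mid u]=\rho_1u$ for a constant $\rho_1$. We have

$$\mathbb E|u^+-\omega|^2\le Ch/d,\qquad |\rho_1-\rho|\le Ch/\sqrt d.\tag{6}$$

The first bound follows from (5). For the second, $\mathbb E|\omega|^2=1$ gives

$$\rho_1-\rho=\mathbb E[(u\cdot u^+)(1-|\omega|)]=\tfrac12\mathbb E(1-|\omega|)^2-\mathbb E[u\cdot(u-u^+)(1-|\omega|)].$$

Now apply Cauchy–Schwarz and $\mathbb E|u-u^+|^2\le Ch$.

**Step 1: tails and uniqueness.** Consider a refreshment followed by a step. Let $g_0=8\ell+13/\ell$, and start from $|\xi|\ge\kappa g_0+1$, so that $|g|\ge g_0$ throughout. Let $a=-g\cdot u/|g|$, with initial value $a_0$ and final value $a_1$.

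Velocity updates have $\dot a=|g|(1-a^2)\ge0$, and position updates have $|\dot a|\le1/(8\ell)$. By (5) and Gaussian tail bounds, the refreshment sends $a_0$ to within $h/(8\ell)$ of $\rho a_0$, except with probability $Ce^{-hd/C}$. Outside this exceptional event, the decreases of $a$ total at most $2h/\ell$, and

$$a_1\ge\min\{a_0+h/(4\ell),\ 1/2\}.$$

There are three cases to check.

- If $a_0\le-3/4$, the refreshment raises $a$ by at least $3h/(8\ell)$, and the position updates lower it by at most $h/(8\ell)$.
- If $a\ge3/4$ at some time, then $a_1\ge1/2$.
- Otherwise $|a|\le7/8$ throughout, and the velocity updates raise $a$ by at least $15g_0h/64\ge3h/\ell$.

Define $\mathcal V=(\xi^\top\Lambda\xi)^{1/2}+8\ell(1/2-a)_+$, with $a=0$ at $\xi=0$. If $a_0\le1/4$, the second term falls by at least $2h$ and the first rises by at most $h$. If $a_0>1/4$, then $a\ge1/8$ throughout, so the first term falls by at least $h/(8\sqrt\kappa)$ and the second does not rise.

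From any state and for any noise, $\mathcal V$ changes by at most $C$. Since $h\ge d^{-1/4}$, every initial state therefore satisfies

$$\mathbb Ee^{\sqrt d\,\mathcal V_1}\le\tfrac12e^{\sqrt d\,\mathcal V_0}+e^{C\sqrt d}.\tag{7}$$

In particular, a ball $\{|\xi|\le R\}$ of radius $R\le C$ can be reached from every state. Start in this ball. The next four refreshed velocities have a positive joint density on the product of spheres. They produce a displacement $h(u_1+\dots+u_4+O(h))$, where the error is $O(h)$ in $C^1$ norm.

At a point $(v_1,v_2,-v_1,-v_2)$ with $v_1\perp v_2$, the sum vanishes and its differential has a right inverse of norm at most 1. By the inverse function theorem, every displacement shorter than $h/C$ is the image of a regular point. Iterating, the chain can reach every subset of the ball of positive Lebesgue measure. The refreshment has a positive density, so the chain is irreducible and has at most one stationary distribution.

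The chain is Feller. By (7), its time-averaged distributions, started from $\pi=p\otimes U$, are tight and have bounded moments of every order. They therefore converge to the stationary distribution $\mu$, which we take just after refreshment. Also, $\mathbb E_\mu e^{\sqrt{d/\kappa}\,|\xi|}\le e^{C\sqrt d}$. Enlarging $R$ so that $R^2\ge2\kappa$, and further if needed, we obtain for each fixed $k$

$$\mathbb E_\mu[(1+|\xi|)^k;\ |\xi|>R]\le C_ke^{-\sqrt d}.\tag{8}$$

The moments and energy errors used below are bounded by polynomials in $d$, $1/h$ and $|\xi|$. The region $|\xi|>R$ thus contributes $O(d^{-10})$ to their expectations. Pointwise estimates will be stated only for $|\xi|\le R$.

**Step 2: dynamics of second moments.** A *moment state* is a family of positive semidefinite $2\times2$ matrices $\Gamma_i$ with $\sum_i[\Gamma_i]_{22}=1$. These states form a convex set. A phase point gives the state $\Gamma_i=z_iz_i^\top$, where $z_i=(\xi_i,u_i)^\top$.

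The quantities $\zeta$ and $|g|^2$ are linear in $\Gamma$. By (4), the step extends to moment states as

$$\Gamma_i\mapsto M_i\Gamma_iM_i^\top,$$

where $M_i$ depends on $\Gamma$. Its determinant is the product of the factors $\alpha$. This does not depend on $i$, and we denote it by $\det M$.

Each $\Gamma_i$ is a sum of two matrices of the form $zz^\top$. Every moment state therefore comes from a phase point of the same rescaled equations in dimension $2d$, with each $\lambda_i$ repeated. Hence the extended step preserves the normalization, is reversible, and has second order.

For a weight vector $w$ with $\|w\|_\infty\le C$, let

$$S^w=\Big(\sum_i\lambda_i^j\Gamma_i,\ \sum_iw_i\lambda_i^j\Gamma_i\Big)_{0\le j\le8}.$$

Call a quantity *regular* if it has the form $f(h,S^w)$ with $f$ smooth. We require that $f$ and its derivatives of any fixed order be bounded by $C$, for small $h\ge0$ and $\sum_i[\Gamma_i]_{11}\le R^2$.

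The coefficients in (4) are smooth in $t$, $|g|^2$ and the initial value of $\zeta$. Each of the three velocity updates raises the power of $\lambda_i$ in a moment by at most two. It follows that the entries of $M_i$, the sums $\sum_iw_i\Gamma_i'$ and $\sum_iw_i\lambda_i\Gamma_i'$, and $\Delta_H/N$ are regular.

By Taylor's formula with integral remainder, $(M_i-I)/h$ is regular, as are the increments of these two sums divided by $h$. Since the scheme has second order, $\Delta_H/(Nh^3)$ is regular too.

**Step 3: an exact fixed point.** Write $\bar\theta=1/2-\theta$, and let $\Psi=\Phi^V_{\bar\theta h}\circ\Phi^T_{h/2}\circ\Phi^V_{\theta h}$ be the first half of the step. If $F$ reverses the velocity, then $\Phi=F\Psi^{-1}F\Psi$. Diagonal moment states are fixed by $F$. A diagonal state whose image under $\Psi$ is diagonal is therefore fixed by $\Phi$.

We look for such a state in the form

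$$\Gamma_i^*=d^{-1}\operatorname{diag}(r_i/\lambda_i,\ 1).$$

Let $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ be the coefficients of the two velocity updates in $\Psi$. The matrix $P$ of $\Psi$ in direction $i$ has entries

$$P_{11}=1-\tfrac h2\beta_1\lambda_i,\qquad P_{12}=\tfrac h2\alpha_1,$$

$$P_{21}=-\lambda_i(\alpha_2\beta_1+\beta_2P_{11}),\qquad P_{22}=\alpha_1(\alpha_2-\tfrac h2\beta_2\lambda_i).$$

The image is diagonal when $P_{11}P_{21}r_i/\lambda_i+P_{12}P_{22}=0$, that is, when

$$r_i=\frac{\alpha_1^2(\alpha_2-h\beta_2\lambda_i/2)}{P_{11}\cdot(2/h)(\alpha_2\beta_1+\beta_2P_{11})}.\tag{9}$$

The right side is regular and equals 1 at $h=0$. As a function of $r\in[1/2,2]^d$, it is thus $1+O(h)$ and has Lipschitz constant $O(h)$ in the supremum norm. The contraction principle gives a solution $r=1+O(h)$.

Put $\eta=h^2\langle\lambda\rangle$. Along the half step from $\Gamma^*$, both $|g|^2$ and $u^\top\Lambda u$ equal $\langle\lambda\rangle+O(h)$, and $\zeta$ starts at 0. Up to $O(h^2)$, we thus have $\zeta=-\langle\lambda\rangle t$ in the first velocity update and $\zeta=\langle\lambda\rangle(\bar\theta h-t)$ in the second. By (4), with relative errors $O(h^3)$,

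$$\alpha_1=1-\frac{\theta^2\eta}{2},\quad \beta_1=\theta h\Big(1-\frac{\theta^2\eta}{3}\Big),\quad \alpha_2=1+\frac{\bar\theta^2\eta}{2},\quad \beta_2=\bar\theta h\Big(1+\frac{\bar\theta^2\eta}{6}\Big).$$

Substitution in (9) gives

$$r_i=1+\Big(\frac{\theta-\bar\theta}{2}+\theta\bar\theta\Big)h^2\lambda_i-\Big(\theta^2-\frac{\bar\theta^2}{2}+\theta\bar\theta^2-\frac{2\theta^3}{3}+\frac{\bar\theta^3}{3}\Big)\eta+O(h^3).$$

The two brackets equal $A$ and $B$, so $r_i=1+h^2q_i+O(h^3)$.

For velocity Verlet, set $\delta=h|g|/2$ at $\Gamma^*$. Then $\alpha_1=1/\cosh\delta$, $\beta_1=h\tanh\delta/(2\delta)$, $\alpha_2=1$ and $\beta_2=0$, and (9) becomes (1).

**Step 4: expansion around the fixed point.** Define

$$X_w=\sum_iw_i(\lambda_i\xi_i^2-r_i/d),\qquad Z_w=\sum_iw_i\xi_iu_i,\qquad V_w=\sum_iw_i(u_i^2-1/d).$$

These extend affinely to moment states and vanish at $\Gamma^*$. Let $T_w=|S^w(\Gamma)-S^w(\Gamma^*)|$. Each entry of this difference is an $X$, a $Z$ or a $V$ with bounded weights. Products of weights are taken componentwise.

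If a regular quantity $f$ vanishes at $\Gamma^*$ for the given $h$, then

$$f(h,S^w)=f(0,S^w)-f(0,S^w(\Gamma^*))+O(hT_w).$$

Applying this to the increments of $X_w$ and $Z_w$, divided by $h$, gives

$$X_w'-X_w=2hZ_{\lambda w}+O(h^2T_w),\qquad Z_w'-Z_w=h(V_w-X_w+\zeta Z_w)+O(h^2T_w).\tag{10}$$

Now set $\hat q_i=(1-1/r_i)/h^2=q_i+O(h)$. We claim that

$$D:=\frac{\Delta_H}{N}-\frac{h^2}{2}(X_{\hat q}'-X_{\hat q})=O(h^3T_{\hat q}^2).\tag{11}$$

Since $D/h^3$ is regular, it suffices to show that $D$ and its first derivative along the segment from $\Gamma^*$ to $\Gamma$ vanish at $\Gamma^*$. Let $Q_i=(d\Gamma_i^*)^{-1}=\operatorname{diag}(\lambda_i/r_i,1)$. The step preserves $\sum_i[\Gamma_i]_{22}$, so

$$D=\frac12\sum_i\operatorname{Tr}[Q_i(M_i\Gamma_iM_i^\top-\Gamma_i)]-\log\det M.$$

At $\Gamma^*$, the fixed point equation gives $M_i^\top Q_iM_i=Q_i$. As $\det M>0$, it follows that $\det M=1$ and $D=0$. It also follows that $\Gamma_i^*M_i^\top Q_i=M_i^{-1}/d$. With dots denoting derivatives along the segment, at $\Gamma^*$ we get

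$$\dot D=\frac12\sum_i\operatorname{Tr}[(M_i^\top Q_iM_i-Q_i)\dot\Gamma_i]+\frac1d\sum_i\operatorname{Tr}[\dot M_iM_i^{-1}]-\frac{d}{dt}\log\det M.$$

The first sum vanishes. Each trace in the second sum equals the derivative of $\log\det M$. Hence $\dot D=0$, which proves (11).

**Step 5: entropy balance.** For a distribution $\nu$ on phase space with position marginal $\nu_\xi$, let $K(\nu)=\mathrm{KL}(\nu\,\|\,\nu_\xi\otimes U)$. This functional is convex and weakly lower semicontinuous.

We use the following result (Chen et al., 2022; see also Mitra and Wibisono, 2024, Lemma 8). Suppose that a density $\sigma$ satisfies the log-Sobolev inequality $\operatorname{Ent}_\sigma(f^2)\le(2/\gamma)\mathbb E_\sigma|\nabla f|^2$. Then, for every distribution $\tau$,

$$\mathrm{KL}\big(\tau*\mathcal N(0,tI)\,\|\,\sigma*\mathcal N(0,tI)\big)\le\frac{\mathrm{KL}(\tau\|\sigma)}{1+\gamma t}.$$

The measure $U$ satisfies the log-Sobolev inequality with $\gamma=N$ (Mueller and Weissler, 1982). By tensorization, $U*\mathcal N(0,sI)$ satisfies it with $1/\gamma=1/N+s$. Letting $s\to0$ and using data processing, the contraction holds for $\sigma=U$.

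The refreshment is a convolution with $t=(\rho^{-2}-1)/d$, followed by projection to the sphere. It therefore divides $K$ by at least $1+h/\ell$, and it leaves the position marginal unchanged.

The field $-g+\zeta u$ has divergence $N\zeta$ on the sphere, so a velocity update has Jacobian $\alpha^N$. Changing variables gives

$$\mathrm{KL}(\Phi_\#\nu\,\|\,\pi)=\mathrm{KL}(\nu\,\|\,\pi)+\mathbb E_\nu\Delta_H.$$

Let $\mu_k$ be the distributions of the chain started from $\pi$. By the chain rule for relative entropy,

$$\mathrm{KL}(\mu_{k+1}\|\pi)\le\mathrm{KL}(\mu_k\|\pi)+\mathbb E_{\mu_k}\Delta_H-\frac hCK(\Phi_\#\mu_k),$$

and all terms are finite by induction. Average over $k$ and pass to the limit, using Step 1, convexity and lower semicontinuity. With $\mu'=\Phi_\#\mu$, we obtain

$$K(\mu)\le K:=K(\mu')\le\frac Ch\,\mathbb E_\mu\Delta_H<\infty.\tag{12}$$

**Step 6: size of the fluctuations.** The distributions $\mu$, $\mu'$ and $\mu^0=\mu_\xi\otimes U$ have the same position marginal. For $k\in\{2,4\}$, let $\mathsf x_k$ be the supremum of $\|X_w\|_{L^k}$ over $\|w\|_\infty\le1$. Let $\mathsf v_k$ be the supremum of $\|Z_w\|_{L^k}$ and $\|V_w\|_{L^k}$ over the same weights and all three distributions. These are finite by (8).

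Fix $|\xi|\le R$ and let $Y$ be $Z_w$ or $V_w$. On the sphere, $Y$ is centered, bounded by $C$ and $C$-Lipschitz. Lévy's concentration inequality gives $U(|Y|>t)\le2e^{-dt^2/C}$. For a large enough constant $C_1$, it follows that

$$\log\mathbb E_Ue^{dY^2/C_1}\le C,\qquad \log\mathbb E_Ue^{dY^4/C_1}\le C/d.$$

The second bound uses $e^s\le1+se^s$ and $Y^4\le CY^2$. We apply the entropy inequality, conditionally on $\xi$:

$$\mathbb E_\nu G\le K(\nu)+\mathbb E_{\nu_\xi}\log\mathbb E_Ue^{G}.\tag{13}$$

With $G$ equal to the exponents above on the ball and zero outside it, this gives

$$\mathsf v_2^2\le C(1+K)/d,\qquad \mathsf v_4^4\le C(K+1/d)/d.\tag{14}$$

Next we transfer these bounds to the position. Write $X=X_w$ and $Z=Z_w$. Under $\mu$, stationarity gives $\mathbb E[X^{k-1}Z]=\rho_1\mathbb E[X'^{\,k-1}Z']$, and so

$$\mathbb E[X^{k-1}(Z-Z')]=(\rho_1-1)\mathbb E[X'^{\,k-1}Z']+\mathbb E[(X'^{\,k-1}-X^{k-1})Z'].$$

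We have $|1-\rho_1|\le Ch$, $|\zeta|\le R$ and $\|T_w\|_{L^k}\le C(\mathsf x_k+\mathsf v_k)$. Insert (10), divide by $h$, apply Hölder's inequality and take the supremum over $w$. The result is

$$\mathsf x_k^k\le C\big(\mathsf x_k^{k-1}\mathsf v_k+\mathsf x_k^{k-2}\mathsf v_k^2+h\,\mathsf x_k^k+d^{-2}\big).$$

For small $h$, Young's inequality yields $\mathsf x_k^k\le C(\mathsf v_k^k+d^{-2})$.

The increment of $X_{\hat q}$ has mean zero under $\mu$. Hence (11) and (14) imply $\mathbb E_\mu\Delta_H\le Ch^3(1+K)$. Together with (12), this gives $K\le Ch^2(1+K)$. For small $h$ we conclude that, under both $\mu$ and $\mu^0$,

$$K\le Ch^2,\qquad \mathbb ET_w^2\le C/d,\qquad \mathbb ET_w^4\le Ch^2/d.\tag{15}$$

**Step 7: EEVPD.** Let $Y=Z_{\lambda\hat q}$. By (10), (11) and (15), under either $\mu$ or $\mu^0$,

$$\sqrt d\,\Big\|\frac{\Delta_H}{Nh^3}-Y\Big\|_{L^2}\le Ch.$$

Under $\mu^0$, the variable $Y$ is centered and

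$$d\,\mathbb EY^2=\sum_i\lambda_i^2\hat q_i^2\,\mathbb E\xi_i^2=\langle\lambda\hat q^2r\rangle+\mathbb EX_{\lambda\hat q^2}=\langle\lambda q^2\rangle+O(h).$$

To pass to $\mu$, apply (13) on the ball with $G=\pm h\sqrt d\,Y$ and with $G=\pm hd(Y^2-\mathbb E_UY^2)$. In each case concentration gives $\log\mathbb E_Ue^G\le Ch^2$. Since $K\le Ch^2$, the first two moments of $\sqrt d\,Y$ under $\mu$ and $\mu^0$ differ by $O(h)$. For both distributions, therefore,

$$\operatorname{Var}[\Delta_H]/d=h^6\langle\lambda q^2\rangle+O(h^7).$$

**Step 8: Wasserstein distance.** Let $M_i^*$ be the value of $M_i$ at $\Gamma^*$, and let $G_i=\operatorname{diag}(1,\rho)M_i^*$. The linear chain

$$\hat z_i\mapsto G_i\hat z_i+\big(0,\ \sqrt{(1-\rho^2)/d}\;n_i\big)^\top$$

preserves $\bigotimes_i\mathcal N(0,\Gamma_i^*)$. Moreover,

$$G_i=I+hJ_i+O(h^2),\qquad J_i=\begin{pmatrix}0&1\\-\lambda_i&-1/\ell\end{pmatrix}.$$

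The eigenvalues of $J_i$ have negative real parts. The solution of $J_i^\top H_i+H_iJ_i=-I$ is thus positive definite and continuous in $\lambda_i\in[1/\kappa,1]$. The norm $(\sum_iz_i^\top H_iz_i)^{1/2}$ is equivalent to the Euclidean norm up to a factor $C$, and the matrices $G_i$ contract it by $1-h/C$.

Run MCLMC and the linear chain from their stationary distributions, with the same noise. Their difference evolves by the matrices $G_i$, plus two errors.

- The first comes from $(M_i-M_i^*)z_i$. Since $(M_i-I)/h$ is regular, (15) bounds its $L^2$ norm by $Ch/\sqrt d$.
- The second is $u^+-\omega$. By (6), its conditional mean has norm at most $Ch/\sqrt d$. Its centered part has mean square at most $Ch/d$ and is orthogonal to all the other terms.

The $L^2$ distance $a_k$ between the chains, in the norm above, therefore satisfies

$$a_{k+1}^2\le\big((1-h/C)a_k+Ch/\sqrt d\big)^2+Ch/d.$$

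Hence $\limsup_ka_k^2\le C/d$. In the variable $x=\sqrt N\xi$, this says that $\tilde p$ is within $\mathcal W_2$ distance $C$ of $\mathcal N(0,(N/d)\operatorname{diag}(r_i\sigma_i^2))$. Removing the factor $N/d$ costs $O(d^{-1/2})$. ∎

### A.2 Theorems 4.2 and 4.3: bias bounds for MCLMC

By uniqueness, $\mu$ is invariant under each sign change $(\xi_i,u_i)\mapsto(-\xi_i,-u_i)$. So $\tilde p$ is centered and has a diagonal covariance, with entries $\tilde\sigma_i^2$. Lemma 4.1 and the triangle inequality in $L^2$, applied to each coordinate, give

$$\sum_i(\tilde\sigma_i-\sqrt{r_i}\,\sigma_i)^2\le C.$$

In particular $\tilde\sigma_i\le C$, and so $\sum_i(\tilde\sigma_i^2/\sigma_i^2-r_i)^2\le C$. The squared $\mathcal W_\Sigma$ distance from $p$ to the Gaussian in the lemma is $\sum_i(\sqrt{r_i}-1)^2$. Consequently, both $b_{cov}$ and $2\mathcal W_\Sigma(p,\tilde p)/\sqrt d$ equal

$$h^2\Big(\langle q^2\rangle^{1/2}+O\big(h+h^{-2}d^{-1/2}\big)\Big).\tag{16}$$

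On the range $C_0d^{-1/4}\le h\le1/C_0$, the error term tends to zero uniformly as $C_0\to\infty$. In view of the formula for EEVPD, it remains to minimize

$$\mathcal Q(\lambda)=\langle\lambda q^2\rangle/\langle q^2\rangle^{3/2}.$$

Set $t_i=\lambda_i/\langle\lambda\rangle$ and $m=\langle t^2\rangle\in[1,\kappa]$. Expanding the squares gives

$$\mathcal Q(\lambda)=\frac{(Am-B)^2+A^2\langle t(t-m)^2\rangle}{\big(A^2(m-1)+(A-B)^2\big)^{3/2}}.\tag{17}$$

Since $t_i\ge1/\kappa$, we also have $\langle t(t-m)^2\rangle\ge(m-1)/\kappa$.

*Vanishing of $c_\theta$.* The coefficients $A$ and $B$ are never both zero. If $A=0$, then $c_\theta=1/|B|$. If $A\ne0$, the function defining $c_\theta$ tends to infinity with $m$, and there are three cases.

- For $B/A<1$, it is continuous and positive on $[1,\infty)$.
- For $B/A>1$, it vanishes at $m=B/A$.
- For $B=A$, it equals $\sqrt{m-1}/|A|$.

Thus $c_\theta=0$ exactly when $A\ne0$ and $B/A\ge1$. On $[0,1/2]$, the coefficient $A$ increases and vanishes at $(3-\sqrt5)/4$. The difference $A-B=-\theta^2+\theta-1/6$ increases and vanishes at the larger value $(3-\sqrt3)/6$. This proves part 3 of Theorem 4.3.

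*The bounds.* If $c_\theta>0$, then $A\ne B$, so $\langle q^2\rangle\ge(A-B)^2/\kappa^2>0$. By (17), $\mathcal Q\ge c_\theta$. The errors in (16) and in EEVPD are therefore uniformly small relative to the main terms once $C_0$ is large. This proves part 1.

*Sharpness.* Let $c>c_\theta$. Choose a rational $m>1$ at which the function defining $c_\theta$ is below $c$. Let a fraction $1/m$ of the $\lambda_i$ equal 1 and the rest equal $1/\kappa$. As $\kappa\to\infty$, $\mathcal Q$ tends to the value of that function at $m$. Fix $\kappa$ with $\mathcal Q<c$. By (16), both bounds fail for all sufficiently small $h$, once $d$ is a large enough multiple of the numerator of $m$. This proves part 2.

*Velocity Verlet.* Here the function defining $c_\theta$ is

$$\frac{4(m-2/3)^2}{(m-8/9)^{3/2}}.$$

It equals 12 at $m=1$. Its unique minimum on $[1,\infty)$ is at $m=14/9$, with value $64\sqrt6/27=c_*$. Adding $A^2(m-1)/\kappa$ to the numerator, as (17) permits, gives a lower bound on $\mathcal Q$ that is continuous on $[1,\kappa]$ and everywhere strictly larger than $c_*$. Hence $\mathcal Q$ exceeds $c_*$ by a margin depending only on $\kappa$. This margin absorbs the errors, so (2) holds with $c_*$ itself. ∎

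### A.3 Theorem 4.4: bias bounds for HMC and LMC

The functions $\mathsf e$, $\mathsf b$ and $\mathsf w$ are increasing bijections from $[1,\infty)$ to $[0,\infty)$. Differentiation gives

$$\frac{d\mathsf e}{d\mathsf b}=\frac{2(s^2-1)(s^2+2)}{s^6},\qquad \frac{d\mathsf e}{d\mathsf w}=\frac{16(s-1)^2(s+1)^4(s^2+2)}{s^6(s^2+s-1)}.$$

The derivatives of these expressions in $s$ have the signs of

$$6-2s^2-s^4\qquad\text{and}\qquad(2-s)(s^4+4s^3+7s^2+6s-6),$$

in agreement with Appendix B.3 of RCS. Each changes sign once on $(1,\infty)$, from positive to negative. So each $f\in\{\varphi^{-1},\varphi_W^{-1}\}$ is strictly concave on an interval $[0,e_0]$ and strictly convex on $[e_0,\infty)$, with $f'(0+)=\infty$.

By (3), we must maximize $\sum_if(e_i)$ subject to $e_i>0$ and $\sum_ie_i=de$, where $e=\mathrm{EEVPD}$. We use the classical smoothing argument for functions with one inflection point. A maximizer exists on the closed simplex, and it has three properties.

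- No coordinate is zero, because $f'(0+)=\infty$.
- At most one coordinate exceeds $e_0$, because moving two such coordinates apart would increase the sum.
- All coordinates in $(0,e_0]$ are equal, by strict concavity.

Up to order, the maximizer is therefore $(t,\dots,t,\ de-(d-1)t)$ with $0<t\le e$, and the maximum is $d\,\mathcal M_d[f](e)$. Every vector of positive $e_i$ comes from a Gaussian target on which the integrator is stable, so the bound is attained. ∎
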